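# Sharing Nonconvex Costs in Replicas: When Is No Subsidy Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study replicas of a cost-sharing game with $k$ types of players and $m$ goods. Each player chooses among finitely many convex modes of production. At the optimal dual price the data are assumed smooth and nondegenerate, with $p\geqslant 1$ ties between modes. For almost all production commitments of that kind, the following holds. No replica has a Lagrange multiplier, yet infinitely many replicas have a nonempty core if and only if $k\leqslant m-p+m/p$. Above this threshold the least stabilizing subsidy is asymptotic to the duality gap. Strictly below it, $(\log R)^{1+o(1)}$ of the first $R$ replicas need no subsidy, and for $p=1$ a continued fraction gives their number up to a bounded error.

**JEL classification:** C71

**Key words:** production games, replicas, core allocations, duality gap, cost of stability, Diophantine approximation.

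## 1. Introduction

This article asks when a large society with nonconvex costs can hold together at its own expense. The question belongs to cooperative game theory, and its data come from mathematical programming. The answer turns out to be arithmetical.

The setting is that of Evstigneev and Flåm [8]. Agent $i\in I=\{1,\dots,k\}$ has cost function $c_i$ and is committed to deliver $q_i\in\mathbb R^m$. A coalition $S$ that pools its tasks pays

$$\inf\Big\{\sum_{i\in S}c_i(z_i)\ \Big|\ \sum_{i\in S}z_i=\sum_{i\in S}q_i\Big\}.\tag{1}$$

A cost allocation is *stable* if no coalition is charged more than (1). It lies in the *core* if it also covers total cost. Put $Q:=\sum_i q_i$, and let $\lambda$ maximize $\lambda Q-\sum_i c_i^*(\lambda)$, the star denoting convex conjugation. It is shown in [8] that the charges

$$u_i:=\lambda q_i-c_i^*(\lambda)\tag{2}$$

are stable and miss total cost by the duality gap $d$. So the core is nonempty when $d=0$, that is, when $\lambda$ is a Lagrange multiplier. Otherwise a donor who pays $d$ can secure cooperation. Both conditions are merely sufficient. *Can arbitrarily large societies do without the donor although $d>0$? If so, which ones? And if not, how much of $d$ is really needed?*

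We let the society grow by taking $r$ copies of each agent. Approximate cores of large replicas exist under mild conditions; see Shapley and Shubik [14], Wooders [17], and [15]. Exact cores are more delicate. Kaneko and Wooders [10] obtain them along an arithmetic progression of $r$ when groups of bounded size exhaust the gains from cooperation. That argument is unavailable here, because cost per head typically never attains its infimum. Telser [16] discusses empty cores among identical firms with U-shaped average cost. On the programming side, Dey and Xu [7] show that smoothness makes the gap bounded by Aubin and Ekeland [2] vanish asymptotically, and Hübner [9] bounds from below the probability that it equals zero. Such results leave open whether a positive gap empties the core. The least subsidy which restores stability is known as the *cost of stability* [3, 4].

We assume that each $c_i$ is the minimum of finitely many convex functions, called modes, and that the dual solution is smooth and nondegenerate in the sense of Section 2. Let $p\geqslant1$ be the number of ties between modes at price $\lambda$. For almost all such commitments every replica has a positive gap, and we establish three things.

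1) Infinitely many replicas have a nonempty core if and only if

$$k\leqslant k^*:=m-p+\frac mp$$

(Theorem 1). In that case it suffices, infinitely often, to split the deficit equally. With $2m$ or more types, all large replicas have an empty core. The exceptional null set is unavoidable, being generic in the sense of Baire (Proposition 3).

2) We find the exact power of $r$ by which the duality gap exceeds the least subsidy (Theorem 2). When $k>k^*$, the ratio of the two tends to one.

3) When $k<k^*$ or $k=1$, the core is nonempty in $(\log R)^{1+o(1)}$ of the first $R$ replicas (Theorem 3). If also $p=1$, their number is, up to a bounded error, a sum of partial quotients. It is then asymptotic in probability to $(12/\pi^2)\log R\,\log\log R$, whatever the cost functions (Theorem 4).

We know of no earlier threshold or count of this kind. The number-theoretic tools are classical and will be credited where used.

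## 2. Replicated Cost-sharing

Type $i$ owns a finite set $M_i$ of *modes*. These sets are disjoint, their union is $M$, and $i(j)$ is the owner of mode $j$. Posit

$$c_i(z)=\min_{j\in M_i}\{F_j+f_j(z)\},$$

where $F_j$ is a set-up cost and $f_j:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, proper and convex, with finite conjugate. Mode $j$ yields profit $\pi_j:=f_j^*-F_j$, and $c_i^*=\max_{j\in M_i}\pi_j$. At a price $\lambda$, let $J$ be the set of *active* modes, those with $\pi_j(\lambda)=c^*_{i(j)}(\lambda)$.

Call $Q$ *regular* if at some price $\lambda$ the following holds.

- **(R1)** Each $\pi_j$, $j\in J$, is $C^2$ near $\lambda$. We write $x_j:=\nabla\pi_j(\lambda)$ for its supply.
- **(R2)** The equations $\sum_{j\in J}w_jx_j=Q$ and $\sum_{j\in J\cap M_i}w_j=1$, $i\in I$, have exactly one solution $w\in\mathbb R^J$, and all $w_j>0$.
- **(R3)** $H:=\sum_{j\in J}w_j\nabla^2\pi_j(\lambda)$ is positive definite.¹

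Then $\lambda$ is the only dual solution. Indeed, the concave function $\mu\mapsto\mu Q-\sum_jw_j\pi_j(\mu)$ majorizes the dual objective, touches it at $\lambda$, and has its unique maximum there.

Let $p:=|J|-k$ be the number of *ties*. Take the first active mode $j_i$ of each type as its *base*. For the other $p$ active modes, collect the *shares* $w_j$ in $\theta\in(0,1)^p$ and the jumps $x_j-x_{j_{i(j)}}$ as columns of an $m\times p$ matrix $X$. By (R2), $X$ has rank $p$, so $p\leqslant m$. If $p=0$, then $d=0$. We therefore take $p\geqslant1$ and write

$$\mathcal Q_p:=\{q=(q_i)\in\mathbb R^{mk}\mid Q\text{ is regular with }p\text{ ties}\}.$$

PROPOSITION 1 (On regularity). *(a) $\mathcal Q_p$ is open. Locally $J$ is constant, $\lambda$ and $\theta$ are $C^1$ functions of $Q$, and $Q\mapsto\theta$ is a submersion.*

*(b) Suppose each $f_j$ is either the indicator of $\{0\}$ or else finite, $C^2$ and strongly convex, at least one being of the latter kind. Then $Q$ is regular for almost all $(F,Q)$.*

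*Proof.* (a) Market clearing and the $p$ ties are $m+p$ equations in $(\lambda,\theta)$. Their Jacobian $\begin{pmatrix}H&X\\X^{\top}&0\end{pmatrix}$ is nonsingular, so the implicit function theorem applies. Inactive modes stay inactive by continuity. For small $v\in\mathbb R^p$, the total $Q+Xv$ has price $\lambda$ and shares $\theta+v$, whence the submersion.

(b) The dual objective tends to $-\infty$ at infinity, so it has a maximizer $\lambda$. There (R1) holds, and the equations in (R2) have a solution $w\geqslant0$. If (R2) fails, some nonnegative solution has a zero coordinate. Then $(F,Q)$ is a $C^1$ function of $\lambda$, of $|J|-k-1$ free shares, and of the $|M|-|J|+k$ set-up costs of inactive and base modes. These are $m+|M|-1$ numbers, so $(F,Q)$ lies in one of finitely many null sets. Finally, (R2) implies (R3) when $Q\neq0$. □

By (a), whatever holds for almost all $\theta$ holds for almost all $q\in\mathcal Q_p$.²

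Fix $q\in\mathcal Q_p$. In the $r$th replica a coalition has a profile $a\in\{0,\dots,r\}^k$ and a cost $C(a)$ given by (1). Its excess over the charges (2) is $g(a):=C(a)-a\cdot u\geqslant0$, and the duality gap is $d_r:=g(r\mathbf 1)$. When $d_r$ is finite, let $\sigma_r$ be the *least subsidy*: total cost minus the largest revenue of a stable allocation. Averaging over permutations of identical players preserves stability. So we may charge each member of type $i$ the same amount $u_i+e_i$, and

$$d_r-\sigma_r=r\max\{\mathbf 1\cdot e\mid a\cdot e\leqslant g(a)\text{ for all }a\in\{0,\dots,r\}^k\}.\tag{3}$$

Call $r$ *self-supporting* if $d_r<\infty$ and $\sigma_r=0$, that is, if the core is nonempty.

A *roster* $n\in\mathbb R_+^M$ tells how many players use each mode. Its profile is $a_i(n):=\sum_{j\in M_i}n_j$. A player who produces $z$ in mode $j$ forgoes the profit

$$\ell_j(z):=F_j+f_j(z)-\lambda z+c^*_{i(j)}(\lambda)\geqslant0.$$

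With sums taken over $n_j>0$, put

$$\Gamma(n):=\inf\Big\{\sum n_j\ell_j(z_j)\ \Big|\ \sum n_j(z_j-q_{i(j)})=0\Big\}.$$

Since modes are convex, users of the same mode may as well produce the same bundle. Hence $\Gamma$ is convex and positively homogeneous, and $g(a)$ is the least value of $\Gamma$ on integer rosters with profile $a$. For $n\in\mathbb R^J\subseteq\mathbb R^M$ define the *excess supply* $Zn:=\sum_jn_j(x_j-q_{i(j)})$. Note that $Zw=0$.

LEMMA 1. *There are $\alpha,\beta,\delta_0>0$, locally uniform in $q$, such that:*

*(a) $\Gamma(n)\geqslant\alpha$ for every integer roster that uses an inactive mode;*

*(b) $\Gamma(n)\geqslant\alpha|Zn|^2/|n|_1$ for every nonzero $n\in\mathbb R_+^J$;*

*(c) $\Gamma(n)\leqslant\beta|Zn|^2/T$ whenever $n\in\mathbb R_+^J$, $T>0$ and $|n/T-w|_1\leqslant\delta_0$.*

*Proof.* (a) For inactive $j$ we have $\ell_j\geqslant c^*_{i(j)}(\lambda)-\pi_j(\lambda)>0$.

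(b) For active $j$ and small $\mu$, Fenchel's inequality and (R1) give a constant $L$ with

$$\ell_j(z)\geqslant\mu z-\pi_j(\lambda+\mu)+\pi_j(\lambda)\geqslant\mu(z-x_j)-L|\mu|^2.\tag{4}$$

Summing yields $\Gamma(n)\geqslant-\mu Zn-L|n|_1|\mu|^2$. Choose $\mu=-Zn/(2L|n|_1)$, which is small enough for all $n$ once $L$ is large.

(c) By homogeneity take $T=1$. By (R3), for $(n,Q')$ near $(w,Q)$ the equation

$$\sum_{j\in J}n_j\nabla\pi_j(\lambda')=Q'\tag{5}$$

has a unique solution $\lambda'$ near $\lambda$, of class $C^1$ in $(n,Q')$. For $Q'=\sum n_jx_j$ that solution is $\lambda$. So for $Q'=\sum n_jq_{i(j)}$ it is $\lambda+\mu$ with $|\mu|=O(|Zn|)$. The bundles $z_j:=\nabla\pi_j(\lambda+\mu)$ are feasible and give equality in the first part of (4). Thus $\ell_j(z_j)=O(|\mu|^2)$.

All these bounds persist near $q$ by Proposition 1(a). □

Describe $n\in\mathbb Z^J$ by $s:=a_k(n)$, by $t_i:=a_i(n)-s$ for $i<k$, and by the vector $b\in\mathbb Z^p$ of its non-base coordinates. This is a linear bijection onto $\mathbb Z^{k+p}$. With $y_i:=x_{j_i}-q_i$ we have $\sum_{i\in I}y_i=-X\theta$, and therefore

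$$Zn=\sum_{i<k}t_iy_i+X(b-s\theta).\tag{6}$$

Call $n$ *proportional* if $t=0$, and *skew* otherwise. Let $\|\cdot\|$ denote Euclidean distance to $\mathbb Z^p$. Below, the constants implied by $\lesssim$ may depend on the data, and on $\varepsilon$ where one appears. Lemma 1 and (6) give

$$d_s\gtrsim\|s\theta\|^2/s\ \text{ for all }s\geqslant 1,\qquad d_s\lesssim\|s\theta\|^2/s\ \text{ for large }s.\tag{7}$$

In particular, no replica has a Lagrange multiplier unless $\theta$ is rational. Put

$$\gamma_r:=\min_{1\leqslant s\leqslant r}\frac{d_s}{s},\qquad\eta_r:=\min\{|Zn|\ :\ n\in\mathbb Z^J\text{ skew},\ |n|_1\leqslant kr\},$$

with $\eta_r=+\infty$ if $k=1$. Call $r$ a *record* if $d_r/r=\gamma_r<\infty$. This means that no smaller replica has lower cost per head.

PROPOSITION 2 (Splitting the deficit equally). *If $d_r<\infty$, then $d_r-\sigma_r\leqslant r\gamma_r$; so every self-supporting $r$ is a record. Equality holds provided $d_r\leqslant\alpha$ and*

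$$\alpha\eta_r^2\geqslant kr^2\gamma_r.\tag{8}$$

*If in addition $r$ is a record, the charges $u_i+d_r/(kr)$ belong to the core.*³

*Proof.* The constraints $a=s\mathbf 1$ in (3) force $\mathbf 1\cdot e\leqslant\gamma_r$. It remains to show that $e_i:=\gamma_r/k$ is feasible. Let $n\neq0$ be an integer roster with $a(n)\leqslant r\mathbf 1$. If $a(n)=s\mathbf 1$, then $\Gamma(n)\geqslant d_s\geqslant s\gamma_r=a(n)\cdot e$. Otherwise $n$ uses an inactive mode or is skew, and Lemma 1 gives

$$\Gamma(n)\geqslant\min\{\alpha,\ \alpha\eta_r^2/(kr)\}\geqslant r\gamma_r\geqslant a(n)\cdot e.\qquad\square$$

## 3. Few Types or Many

Proposition 2 sets two kinds of coalitions against each other. Proportional ones must approximate $p$ shares, and at best they typically miss market clearing by about $r^{-1/p}$. Skew rosters number about $r^{k+p}$, and their excess supplies lie in a region of volume about $r^m$. When they are numerous enough, one expects them to miss by about $r^{-\omega}$, where

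$$\omega:=\frac{k+p-m}{m}.$$

The inequality $\omega\leqslant1/p$ is the same as $k\leqslant k^*$.

THEOREM 1 (A threshold for exact cores). *Let $p\geqslant1$. For almost all $q\in\mathcal Q_p$, every $d_r$ is positive, and:*

*(i) If $k\leqslant k^*$, the charges $u_i+d_r/(kr)$ belong to the core for infinitely many $r$. If $k<k^*$ or $k=1$, then $\sigma_r=d_r-r\gamma_r$ for all large $r$, so a large $r$ is self-supporting iff it is a record.*

*(ii) If $k>k^*$, the core is empty for all large $r$.*

THEOREM 2 (The least subsidy). *Let $p\geqslant1$. For almost all $q\in\mathcal Q_p$,*

$$d_r-\sigma_r=r^{-1-2\max\{\omega,\,1/p\}+o(1)}.$$

*Consequently $\sigma_r/d_r\to1$ along a set of integers of density one, and along all integers if $k>k^*$.*

We treat proportional coalitions first. Khinchin's theorem [5, Ch. VII] says that, for nonincreasing $\psi$, the inequality $\|s\theta\|<\psi(s)$ has infinitely many solutions for almost no or almost all $\theta\in\mathbb R^p$, according as $\sum\psi(s)^p$ converges or diverges. So almost every $\theta$ is *typical*, in the sense that

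$$\|s\theta\|\gtrsim(s\log^22s)^{-1/p}\ \text{ for all }s\geqslant1,\qquad\liminf_{s\to\infty}s^{1/p}\|s\theta\|=0.\tag{9}$$

For typical $\theta$ and large $r$,

$$(\log r)^{-4}\lesssim r^{2+2/p}\gamma_r\lesssim(\log r)^4.\tag{10}$$

The left side follows from (7) and (9). For the right side, Dirichlet's theorem supplies $s\leqslant r$ with $\|s\theta\|\lesssim r^{-1/p}$. Then (9) forces $s\gtrsim r/\log^2r$, and (7) applies.

For skew coalitions, hold $Q$ fixed and vary its division among the types. Then $X$, $\theta$ and all $d_s$ stay put, while $y:=(y_1,\dots,y_{k-1})$ ranges freely over $\mathbb R^{m(k-1)}$.

LEMMA 2. *Fix a regular $Q$. If $k+p\geqslant m+2$, then for every ball $Y$,*

$$\operatorname{vol}\{y\in Y\mid\eta_r\leqslant\delta\}\lesssim(\delta r^\omega)^m\quad\text{uniformly in }r\geqslant1,\ 0<\delta\leqslant1.\tag{11}$$

*Whatever $k$, almost all $y$ satisfy $\eta_r\gtrsim r^{-\max\{\omega,0\}-\varepsilon}$ for every $\varepsilon>0$.*

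*Proof of Lemma 2.* Consider skew $n=(s,t,b)$ with $|n|_1\leqslant kr$ and $\max_i|t_i|=\tau$. There are $O(r)$ choices of $s$ and $O(\tau^{k-2})$ choices of $t$. If $|Zn|\leqslant1$ for some $y\in Y$, then $|b-s\theta|\lesssim\tau$ by (6), which leaves $O(\tau^p)$ choices of $b$. Given $n$, pick $i$ with $|t_i|=\tau$. Once the other blocks of $y$ are fixed, $|Zn|\leqslant\delta$ confines $y_i$ to a ball of radius $\delta/\tau$. So the volume in (11) is

$$\lesssim\delta^mr\sum_{\tau\leqslant kr}\tau^{k+p-m-2}\lesssim\delta^mr^{k+p-m}.$$

For $k+p\geqslant m+2$, the last claim now follows from the Borel–Cantelli lemma along powers of two, since $\eta_r$ is nonincreasing. For $k+p\leqslant m+1$, the vectors $y_1,\dots,y_{k-1}$ and the columns of $X$ are linearly independent for almost all $y$. Then $\eta_r\gtrsim1$ by (6). □

*Proof of Theorem 2.* Let $\theta$ be typical, let $y$ be as in Lemma 2, and put $\bar\omega:=\max\{\omega,1/p\}$. Then

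$$|Zn|\gtrsim|n|_1^{-\bar\omega-\varepsilon}\quad\text{for all nonzero }n\in\mathbb Z^J.\tag{12}$$

For skew $n$ this is Lemma 2. For proportional $n$ it follows from (6), (9) and the injectivity of $X$.⁴

By Lemma 1, every nonempty coalition in the $r$th replica thus has excess at least some $\kappa_r\gtrsim r^{-1-2\bar\omega-2\varepsilon}$. So $e_i:=\kappa_r/(kr)$ is feasible in (3), and $d_r-\sigma_r\geqslant\kappa_r$. This is the lower bound.

If $\omega\leqslant1/p$, the upper bound follows from Proposition 2 and (10). Suppose $\omega>1/p$. Take $\varepsilon$ small, set $R:=r^{1-2|J|\varepsilon}$, and consider the symmetric convex body

$$B:=\{v\in\mathbb R^J\ :\ |v|_1\leqslant R,\ |Zv|\leqslant R^{-\omega}\}.$$

Since $\dim\ker Z\geqslant|J|-m=m\omega$, we have $\operatorname{vol}B\gtrsim R^{m\omega}(R^{-\omega})^m=1$. Let $\tau_1\leqslant\dots\leqslant\tau_{|J|}$ be the successive minima of $B$ with respect to $\mathbb Z^J$. By (12), $\tau_1\gtrsim R^{-\varepsilon}$. Minkowski's second theorem [5] states that $\tau_1\cdots\tau_{|J|}\operatorname{vol}B\leqslant2^{|J|}$, so $\tau_{|J|}\lesssim r^{|J|\varepsilon}$. Hence there are $|J|$ linearly independent integer vectors $v_l$ with

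$$|v_l|_1=o(r),\qquad|Zv_l|\lesssim r^{-\omega+O(\varepsilon)}.$$

Write $rw/2=\sum_l\xi_lv_l$, and round each $\xi_l$ at random to a neighbouring integer, preserving its mean. We obtain a random $n\in\mathbb Z^J$ with

$$En=rw/2,\qquad|n-rw/2|_1=o(r),\qquad|Zn|\lesssim r^{-\omega+O(\varepsilon)}.$$

For large $r$, every outcome satisfies $n\geqslant0$ and $a(n)\leqslant r\mathbf 1$, and Lemma 1(c) applies with $T=r/2$. So each $e$ feasible in (3) obeys

$$\tfrac r2\,\mathbf 1\cdot e=E[a(n)\cdot e]\leqslant E\,\Gamma(n)\lesssim r^{-1-2\omega+O(\varepsilon)}.$$

This is the upper bound.

By (10), $d_r\geqslant r\gamma_r\geqslant r^{-1-2/p-o(1)}$, so $\sigma_r/d_r\to1$ when $\omega>1/p$. In every case, the multiples of the irrational number $\theta_1$ are equidistributed modulo one. Thus $\|r\theta\|\geqslant r^{-1/(2p)}$ on a set of density one. There $d_r\gtrsim r^{-1-1/p}$, and again $\sigma_r/d_r\to1$. □

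*Proof of Theorem 1.* Positivity of $d_r$ comes from (7), and (ii) from Theorem 2. For typical $\theta$, the sequence $\gamma_r$ is positive and tends to zero, so there are infinitely many records. If $k<k^*$ or $k=1$, Lemma 2 and (10) show that (8) holds for all large $r$. Proposition 2 then gives (i).

There remains the boundary case $k=k^*\geqslant2$. Here $p<m$, so $k+p\geqslant m+2$, and $\omega=1/p$. Fix $Q$ with typical $\theta$. By (9), pick $s_\nu\to\infty$ with $s_\nu^{1/p}\|s_\nu\theta\|\to0$, and let $r_\nu\leqslant s_\nu$ attain $\gamma_{s_\nu}$. Each $r_\nu$ is a record, $r_\nu\to\infty$, and by (7)

$$\varepsilon_\nu:=r_\nu^{2+2/p}\gamma_{r_\nu}\lesssim s_\nu^{2/p}\|s_\nu\theta\|^2\to0.$$

These choices do not involve $y$. By (11), the set of $y\in Y$ with $\eta_{r_\nu}\leqslant\varepsilon_\nu^{1/4}r_\nu^{-1/p}$ has volume $O(\varepsilon_\nu^{m/4})$. By Fatou's lemma, almost every $y$ avoids infinitely many of these sets. For those $\nu$ we have $\eta_{r_\nu}^2>\varepsilon_\nu^{-1/2}r_\nu^2\gamma_{r_\nu}$, which eventually implies (8). Proposition 2 completes the proof. □

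Theorem 1 has a simple reading. Each further type gives dissenters another way to tune a coalition's supply to its commitments. Each further good gives them another market to clear. With one good, the threshold is a single type. With one tie, it is $2m-1$ types.

The null set in Theorem 1(ii) cannot be removed, even if all gaps are positive.

PROPOSITION 3 (Category versus measure). *For any $k$ and any $p\geqslant1$, a residual set of $q\in\mathcal Q_p$ has all $d_r>0$ and infinitely many self-supporting $r$.*

*Proof.* Fix $R$. Consider points $q^0$ at which $\theta$ is rational, with least common denominator $r\geqslant R$, and $Zn\neq0$ for all skew $n$. They are dense by Proposition 1(a) and (6). As $q\to q^0$, Lemma 1(c), applied to the integer roster $rw(q^0)$, gives $d_r\to0$. Meanwhile $\eta_r$ and all $d_s$ with $s<r$ stay away from zero. By Proposition 2, $r$ is self-supporting throughout a neighbourhood of $q^0$. Intersect the resulting dense open sets over $R$, and discard the meagre set where $\theta$ is rational. □

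## 4. Counting Self-supporting Replicas

Let $N(R)$ be the number of self-supporting $r\leqslant R$. Below the threshold its growth is, to first approximation, independent of $k$, $m$ and $p$.

THEOREM 3 (Exact cores are logarithmically rare). *Let $p\geqslant1$. For almost all $q\in\mathcal Q_p$ we have $N(R)\leqslant(\log R)^{1+o(1)}$, with equality if $k<k^*$ or $k=1$.*⁵

*Proof.* By Proposition 2 and Theorem 1(i), it suffices to show that there are $(\log R)^{1+o(1)}$ records up to $R$. Let $\theta$ be typical. By (10), $\gamma_{r'}<\gamma_r$ when $r$ is large and $r'=\lceil r\log^5r\rceil$. So each such interval $(r,r']$ contains a record, and there are $\gtrsim\log R/\log\log R$ in all.

For the upper bound let $R=2^\nu$. Let $\Delta_\nu$ consist of the numbers $\delta\in\{1,\frac12,\frac14,\dots\}$ with $\nu^{-3}\leqslant R^{1/p}\delta\leqslant\nu^3$. There are $O(\log\nu)$ of them. By (7) and (10), for large $\nu$ each record $r\in[R,2R]$ satisfies

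$$\delta/2<\|r\theta\|\leqslant\delta\tag{13}$$

for some $\delta\in\Delta_\nu$. Introduce the dual pair of lattices

$$\Lambda:=\Big\{\Big(\frac sR,\frac{b-s\theta}{\delta}\Big)\Big\},\qquad\Lambda^*=\{(R(l+h\cdot\theta),\ \delta h)\},$$

where $s,l\in\mathbb Z$ and $b,h\in\mathbb Z^p$. Put $W:=\sum_{0\neq\xi\in\Lambda^*}(1+|\xi|)^{-p-2}$. For each smooth $\varphi$ of compact support, Poisson summation gives a constant $K_\varphi$ with

$$\Big|\sum_{v\in\Lambda}\varphi(v)-R\delta^p\int\varphi\Big|\leqslant K_\varphi R\delta^pW.\tag{14}$$

Suppose some record in $[R,2R]$ satisfies (13). Then $d_s/s\geqslant d_r/r$ for $R/2\leqslant s\leqslant R$, and so $\|s\theta\|\gtrsim\delta$ by (7). Thus $\Lambda$ misses a set $(\frac12,1)\times U$, where $U$ is a ball about zero that does not depend on $R$ or $\delta$. Taking a nonzero $\varphi\geqslant0$ supported there, we get $W\gtrsim1$ from (14). Next take $\varphi\geqslant0$ equal to one on $[1,2]\times\{|v|\leqslant1\}$. It follows that the records in $[R,2R]$ satisfying (13) number

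$$\lesssim R\delta^p(1+W)\lesssim R\delta^pW.$$

Now $W$ depends on the data only through $\theta$. For $h\neq0$, the number $h\cdot\theta$ is uniform modulo one when $\theta$ is uniform on $[0,1]^p$. Hence

$$\int_{[0,1]^p}W\,d\theta\lesssim\frac1R+\frac1R\sum_{h\neq0}(1+\delta|h|)^{-p-1}\lesssim\frac1{R\delta^p},$$

with constants depending on $p$ alone. So $V_\nu:=\sum_{\delta\in\Delta_\nu}R\delta^pW$ has integral $O(\log\nu)$, and $\sum_\nu V_\nu\nu^{-1-\varepsilon}$ converges for almost all $\theta$. For such $\theta$, the records up to $2^L$ number $\lesssim1+\sum_{\nu\leqslant L}V_\nu\lesssim L^{1+\varepsilon}$. □

With one tie the count becomes exact up to a bounded error. Write $\theta=[0;A_1,A_2,\dots]$ as a continued fraction, and let $D_\nu$ be the denominator of its $\nu$th convergent, with $D_{-1}=0$ and $D_0=1$.

THEOREM 4 (One tie). *Let $p=1$, and suppose $k=1$ or $k\leqslant2m-2$. For almost all $q\in\mathcal Q_1$,*

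$$N(D_\nu)=A_1+\dots+A_\nu+O(1).$$

*If $q$ is drawn from any probability density on $\mathcal Q_1$, then*

$$\frac{N(R)}{\log R\,\log\log R}\to\frac{12}{\pi^2}\quad\text{in probability.}$$

*Proof.* By Theorem 1(i) we may again count records. For $v\in[0,1]$, let $w(v)$ be the roster with profile $\mathbf 1$ in which $v$ replaces the share $\theta$, and put $G(v):=\Gamma(w(v))$. This function is convex. By Lemma 1 it is finite near $\theta$ and vanishes only there. So, where finite, it increases strictly as $v$ moves away from $\theta$ on either side.

For large $r$ we have $r\gamma_r<\alpha$, so inactive modes play no part in $\gamma_r$. Thus $\gamma_r$ is the minimum of $G$ over fractions in $[0,1]$ with denominator at most $r$. Any minimizer is one of the two such fractions adjacent to $\theta$, its *Farey neighbours*. Moreover, $r$ is a record iff it is a multiple of the reduced denominator of a minimizer.

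For almost all $q$, the minimizer is unique once $r$ is large. To see this, work locally in $Q$ and fix rationals $v\neq v'$ near $\theta$. The number $G(v)+\sum_iu_i$ is the least cost of producing $Q$ with roster $w(v)$. Its gradient in $Q$ is the price $\lambda'$ that solves (5) for $(w(v),Q)$. If $v$ and $v'$ gave the same price, subtracting the two equations would show that the tied modes have equal supply at $\lambda'$. That is impossible near $\lambda$, because $X\neq0$. So $G(v)-G(v')$ is a $C^1$ function of $Q$ with nonzero gradient, and its zero set is null. Only countably many pairs and neighbourhoods are needed.

Let $s\leqslant s'$ be the denominators of a pair of Farey neighbours of $\theta$. They are its neighbours precisely for

$$s'\leqslant r<s'+s.$$

This block of $s$ consecutive integers contains exactly one multiple of $s$ and exactly one multiple of $s'$. Whichever neighbour is cheaper, *each block beyond the first few contains exactly one record.*

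The blocks begin at the denominators of the convergents and intermediate fractions of $\theta$, namely $D_{\nu-1}+lD_\nu$ with $\nu\geqslant0$ and $1\leqslant l\leqslant A_{\nu+1}$; see [12]. Exactly $A_1+\dots+A_\nu$ of these are at most $D_\nu$. This proves the first claim.

For the second, the law of $\theta$ is absolutely continuous by Proposition 1(a). Lévy [13] proved that $\nu^{-1}\log D_\nu\to\pi^2/(12\log2)$ almost everywhere. Khinchin [11] proved that $(A_1+\dots+A_\nu)/(\nu\log\nu)\to1/\log2$ in measure. Put

$$\nu_\pm:=\big\lfloor(1\pm\varepsilon)\,12\pi^{-2}\log2\,\log R\big\rfloor.$$

With probability tending to one, $D_{\nu_-}\leqslant R\leqslant D_{\nu_+}$. Apply the first claim and Khinchin's limit at both ends, and let $\varepsilon\to0$. □

As an example, take one good and one type, with $c(0)=0$ and $c(z)=1+z^2$ for $z\neq0$. Every $q\in(0,1)$ is regular, with $\lambda=2$, $\theta=q$ and $G(v)=(v-q)^2/v$. Let $q=(\sqrt5-1)/2$. The successive new Farey neighbours are $1,\frac12,\frac23,\frac35,\dots$ They lie in $[\frac12,1]$, and each is less than half as far from $q$ as its predecessor. So each lowers $G$. The duality gap is always positive, and *the core is nonempty exactly when the number of firms is a Fibonacci number.*

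Now admit a second type, with the convex cost $z^2$, and let $1<q_1+q_2<2$. There is still one tie, but $k=2>k^*=1$. For almost all such commitments only finitely many replicas have a nonempty core. The donor must then pay the whole duality gap, save for an amount $r^{-5+o(1)}$.

## Notes

1. Set-up costs, shut-down and choice of technique are all allowed. Piecewise linear costs fail (R1) or (R3) and are not covered. Every triple $(k,m,p)$ with $1\leqslant p\leqslant m$ occurs. For instance, give type 1 the modes $|z-v_j|^2$ with $v_0,\dots,v_p$ affinely independent, give the other types the cost $|z|^2$, and take $Q$ in the relative interior of the simplex spanned by the $v_j$.
2. We also pass from "for almost all $Q$, and then almost all divisions of $Q$" to "for almost all $q$". Fubini's theorem permits this. Each $f_j$ has superlinear growth, so each $C(a)$ is lower semicontinuous in $q$, and all sets concerned are Borel.
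3. For $k=1$, formula (3) shows directly that $r$ is self-supporting iff it is a record. This is the familiar criterion for symmetric games; compare [14].
4. The exponent $\max\{\omega,1/p\}$ has the form found by Aka, Breuillard, Rosenzweig and de Saxcé [1] for manifolds of matrices. In their language, (6) places $Z$ in a rational pencil, which is constraining exactly when $k<k^*$. The use we next make of (12) is a classical transference argument [5, Ch. V]. Rounding fractional coalitions inside replicas goes back to Debreu and Scarf [6].
5. On the boundary $k=k^*\geqslant2$ we prove this upper bound and that $N(R)\to\infty$, but no matching lower bound.
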